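# Smooth Sparse Estimation of Fixed-Dimensional Cox Models via One Extra Parameter

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** The minimum information criterion (MIC) of Su et al. (2016) turns variable selection among $p$ covariates into a smooth unconstrained problem in $p$ parameters. Its oracle theorem concerns one local minimizer, and the null model is always another. We ask how many parameters a smooth criterion needs so that, with probability tending to one, it has compact sublevel sets and *every* second-order stationary point gives exactly the oracle estimator. For fixed $p$, over Cox models that satisfy the usual regularity conditions and whose covariates have an exponential moment, the answer is $p+1$. This compares with the $2p$ parameters of the Hadamard parameterization. Moreover, $p+1$ parameters suffice for selection from any finite family of subspaces that contains the full model and is closed under intersection, which covers grouped and fused sparsity. That construction is topological. For ordinary variable selection we also give a closed-form modification of MIC with $p+2$ parameters.

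**KEY WORDS:** BIC; Cox proportional hazards model; Lower bound; Oracle property; Reparameterization; Strict saddle.

## 1. Introduction

Suppose that $n$ subjects yield independent observations $(T_i,\delta_i,\mathbf z_i)$, where $T_i$ is the smaller of a failure time $T_i'$ and a censoring time, $\delta_i$ indicates failure, and $\mathbf z_i\in\mathbb R^p$ holds the covariates. Write $n_0=\sum_i\delta_i$. In the Cox (1972) model the hazard is $h_0(t)\exp(\beta^T\mathbf z_i)$, and the partial log-likelihood is
$$
l(\beta)=\sum_{i=1}^n\delta_i\Big[\beta^T\mathbf z_i-\log\sum_{i':\,T_{i'}\ge T_i}\exp(\beta^T\mathbf z_{i'})\Big].
$$
The dimension $p$ is fixed throughout, and $\beta_0$ is the true coefficient vector.

Sparse estimates are usually obtained from a nondifferentiable penalty such as SCAD (Fan and Li, 2002). Two types of reparameterization produce exact zeros from a smooth objective instead.

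The first type keeps $p$ parameters. Building on Su (2015), Su et al. (2016) proposed MIC, which solves
$$
\min_\gamma\;-2l(\beta)+\ln(n_0)\sum_{j=1}^p\tanh(n_0\gamma_j^2),\qquad \beta_j=\gamma_j\tanh(n_0\gamma_j^2). \tag{1}
$$
Their Theorem 1 states that some local minimizer has the oracle property. This cannot be extended to all local minimizers. Since $\beta_j=O(\gamma_j^3)$, the objective has zero gradient and Hessian $2n_0\ln(n_0)I$ at $\gamma=0$, however strong the signal. Su et al. accordingly begin their computation with simulated annealing. Recent methods with $p$ parameters and a flat reparameterization either modify the gradient step (Xu et al., 2026) or retain a nonsmooth penalty (Nishiyama, 2026).

The second type doubles the parameters. The Hadamard parameterization sets $\beta_j=u_jv_j$ and applies a ridge penalty (Grandvalet, 1998; Hoff, 2017; Ziyin and Wang, 2023; see Kolb et al., 2026, for a survey). Its second-order stationary points are stationary for the $\ell_1$-penalized problem (Poon and Peyré, 2021; Ouyang et al., 2024). Smooth versions of folded concave penalties can be handled by moving their concave part into the loss, and for such penalties Loh and Wainwright (2017) give conditions under which the only stationary point is the oracle estimator. To our knowledge, $2p$ is the smallest number of parameters for which a guarantee of this kind has been available. For fused penalties, the Hadamard approach also involves a constraint, which Poon and Peyré (2022) remove by an inner minimization.

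In this article we determine how far the existence theorem for MIC can be improved. Exact recovery of the oracle estimator at every second-order stationary point is impossible with $p$ parameters, whatever smooth reparameterization and penalty are used. It becomes possible with $p+1$. Section 2 gives the constructions and Section 3 the lower bound. Section 4 discusses their limits, and Section 5 contains the proofs.

## 2. Minimizing a Smooth Criterion with Extra Parameters

### 2.1. Smooth Criteria

Let $\mathcal V$ be a *model family*, by which we mean a finite family of linear subspaces of $\mathbb R^p$ that contains $\mathbb R^p$ and is closed under intersection. Ordinary variable selection corresponds to the coordinate subspaces. Grouped and fused sparsity correspond to subspaces on which certain groups vanish or certain coefficients coincide. The *true model* $V$ is the smallest member containing $\beta_0$. The *oracle estimator* $\hat\beta^o$ maximizes $l$ over $V$.

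A *smooth criterion of dimension $m$* is a sequence
$$
F_n(\xi)=-2l\{\varphi_n(\xi)\}+R_n(\xi),\qquad \xi\in\mathbb R^m, \tag{2}
$$
where $\varphi_n:\mathbb R^m\to\mathbb R^p$ and $R_n:\mathbb R^m\to\mathbb R$ are $C^\infty$ and depend on the data only through $n$ and $n_0$. Neither needs to be separable. A *second-order stationary point* (SOSP) is a point with zero gradient and positive semidefinite Hessian. Every local minimizer is an SOSP.

We say that (2) has the *full oracle property* if, with probability tending to one, $F_n$ has compact sublevel sets and every SOSP satisfies $\varphi_n(\xi)=\hat\beta^o$. Exact equality with $\hat\beta^o$ is the strong oracle requirement of Fan, Xue, and Zou (2014). On this event, any descent method whose limit points are SOSPs recovers $\hat\beta^o$ from every starting value.

We call a law for the data *regular* if the following hold:

- The observations are i.i.d. from a Cox model with follow-up on $[0,1]$ and conditionally independent censoring.
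- Conditions (A)–(D) of Andersen and Gill (1982) are satisfied.
- $E\exp(c|\mathbf z|)<\infty$ for some $c>0$.

### 2.2. Reparameterization

We first modify MIC by adding two scalars $s$ and $t$, shared by all coefficients. Choose $C^\infty$ functions $w$ and $b$ as follows. The dent function $w$ is even and nondecreasing on $[0,\infty)$, with $w(x)=x^2$ for $|x|\le1/2$ and $w(x)=1$ for $|x|\ge1$. The function $b$ satisfies $|b|\le1$, with $b(x)=x$ for $|x|\le1/2$ and $b(x)=0$ for $|x|\ge1$.

Put $a(t)=\operatorname{sgn}(t)\sqrt{w(t)}$ and $K_{jk}=\operatorname{sgn}(k-j)$. For a small constant $\varepsilon>0$, define
$$
\varphi_j(\gamma,s,t)=\gamma_j\,w\Big(\sqrt{\gamma_j^2+s^2}\Big)+\varepsilon\,a(t)\,b'(\gamma_j)\Big\{b(s)+\sum_kK_{jk}b(\gamma_k)\Big\}. \tag{3}
$$
With $\lambda=\ln n_0$ and $\tau=\lambda^{3/4}/\sqrt{n_0}$, the criterion is
$$
F_n(\gamma,s,t)=-2l\{\tau\varphi(\gamma,s,t)\}+\lambda\Big\{\sum_jw(\gamma_j)+s^2+t^2\Big\}. \tag{4}
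$$

At $s=t=0$ this has the form (1), with a different dent function and scale. Cumulative sums evaluate (3) in $O(p)$ operations.

The added term gives negative curvature at a wrongly omitted coefficient. Because $K$ is skew-symmetric, the coupling between coordinates contributes nothing to the symmetric part of the Jacobian in $\gamma$. This prevents it from creating new traps.

### 2.3. Asymptotic Results

**THEOREM 1.** *Let $\mathcal V$ be the family of coordinate subspaces. There is an $\varepsilon_0>0$, depending only on $p$, $w$ and $b$, such that for each fixed $\varepsilon\in(0,\varepsilon_0]$, criterion (4) has the full oracle property under every regular law. With probability tending to one, it has exactly one SOSP, its Hessian there is positive definite, and its value there is the BIC of the true model,*
$$
-2l(\hat\beta^o)+\ln(n_0)\dim V. \tag{5}
$$

One of the two added parameters can be removed, and the model family can be arbitrary.

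**THEOREM 2.** *For every $p\ge1$ and every model family $\mathcal V$, there is a smooth criterion of dimension $p+1$ that has the full oracle property under every regular law. With probability tending to one, each of its SOSPs has a positive definite Hessian and value (5).*

The proofs are deferred to Section 5. In Theorem 2, one scalar moves through a separate interval for each candidate model, and the penalty steers it to the interval indicated by the current coefficients. Models of even codimension are handled by complex multiplication, which plays the role of $K$ in (3). Models of odd codimension require a branched double cover of the parameter space. A Morse-theoretic argument then transfers the criterion from that cover to $\mathbb R^{p+1}$.

## 3. Impossibility without an Extra Parameter

The maps in (2) may vary arbitrarily with $n$, so a local expansion around a fixed parameter value is of little use. We instead construct three Cox models whose samples can be made to agree in everything except the last covariate.

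Fix $\beta^*\in\mathbb R^{p-1}$. Let $\mathbf z_{-p}$ be uniform on $[0,1]^{p-1}$, and put $k=\exp(\beta^{*T}\mathbf z_{-p})$, with $k=1$ if $p=1$. Given $\mathbf z_{-p}$, draw $\Gamma$ from the gamma law with shape $k$ and rate one. Then draw $T'$ from the exponential law with rate $\Gamma$, and censor at time one. Let $Z$ be an independent standard normal variable. Define
$$
P_0:\ z_p=Z,\qquad P_+:\ z_p=\ln\Gamma,\qquad P_-:\ z_p=-\ln\Gamma. \tag{6}
$$

Under $P_0$ the hazard is $k/(1+t)$, so $\beta_0=(\beta^*,0)$. Under $P_\pm$ it is $\exp(\pm z_p)$, so $\beta_0=(0,\pm1)$. All three laws are regular. Indeed, the covariates have a density and an exponential moment, $P(T'>1)>0$, and $|\mathbf z|^2e^{\beta^T\mathbf z}$ has an integrable envelope for $\beta$ near $\beta_0$ (Andersen and Gill, 1982, Theorem 4.1).

**THEOREM 3.** *Consider a smooth criterion of dimension $m\le p$. Suppose that under $P_0$ a consistent estimator $\tilde\beta$ satisfies the following.*

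*(i) With probability tending to one, $\tilde\beta_p=0$ and $\tilde\beta=\varphi_n(\xi)$ for some SOSP $\xi$.*

*(ii) $P_0(\tilde\beta_{-p}\in N_n)\to0$ for every sequence of Lebesgue null sets $N_n\subset\mathbb R^{p-1}$. This condition is void for $p=1$.*

*Let $B_n$ be the event that some SOSP estimates the last coefficient as zero. Then*
$$
P_+(B_n)+P_-(B_n)\ge1-o(1). \tag{7}
$$
*If the SOSP in (i) has a positive definite Hessian, then (7) holds with $B_n$ restricted to local minimizers with positive definite Hessian.*

Thus a criterion that can discard a noise variable in this way also has a solution discarding a variable whose coefficient is $\pm1$. Condition (ii) holds whenever the remaining estimates have a density, and we shall verify it for $\hat\beta^o$.

**COROLLARY 1.** *If $\mathcal V$ contains a hyperplane, the least dimension of a smooth criterion having the full oracle property under every regular law is exactly $p+1$. In particular, this holds for ordinary variable selection and for fused sparsity.*

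## 4. Discussion

The failure of MIC to have the full oracle property cannot be repaired by choosing another dent function or scale, or by coupling its coordinates. An additional parameter is required, and one is enough however many candidate models there are. The new criteria are not reformulations of LASSO or SCAD. They are only required to agree with the oracle estimator with high probability, and the constructions use this freedom.

The results have several limits. They are asymptotic with $p$ and $\beta_0$ fixed, and they do not bound the number of iterations of any algorithm. The criterion of Theorem 2 lists all members of $\mathcal V$, so it is an existence result. Criterion (4) is cheap to evaluate, but we have not studied it numerically. Theorem 3 does not cover estimators whose nonzero coordinates are confined to a null set, such as a fine grid. Finally, pointwise oracle properties do not justify uniformly valid inference after selection (Leeb and Pötscher, 2005).

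It would be useful to find a closed form with $p+1$ parameters, and to analyze (4) when $p$ diverges.

## 5. Supplementary Materials

### 5.1. Three Lemmas

Let $U_n$ be a smooth convex function on $\mathbb R^p$ that vanishes on $\{|\beta|\le n\}$ and satisfies $\|\nabla^2U_n\|\le1$. For Theorem 1 we take $U_n=0$. Put
$$
L_n(\theta)=\{-2l(\tau\theta)+U_n(\tau\theta)\}/\lambda,\qquad o_n=\hat\beta^o/\tau\in V.
$$

**LEMMA 1.** *Under a regular law, every subsequence has a further subsequence along which the following hold almost surely.*

*(L1) For large $n$, $L_n$ is convex and tends to infinity at infinity, $\nabla^2L_n(o_n)\succ0$, and $\nabla L_n(o_n)\perp V$. Moreover, $\nabla L_n(o_n)\to0$.*

*(L2) If $|\theta_n-o_n|$ is bounded away from zero, then $|\nabla L_n(\theta_n)|\to\infty$ and $\|\nabla^2L_n(\theta_n)\|=O(|\nabla L_n(\theta_n)|)$.*

*(L3) $\operatorname{dist}(o_n,V')\to\infty$ for every $V'\in\mathcal V$ that does not contain $V$.*

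*Proof.* We use the following standard consequences of the Andersen–Gill conditions. The ratio $n_0/n$ has a positive limit, and $\nabla l(\beta_0)=O_p(\sqrt n)$. There are $c_0,c_1,\rho>0$ such that, with probability tending to one,
$$
c_0nI\preceq-\nabla^2l(\beta)\preceq c_1nI\qquad\text{for }|\beta-\beta_0|\le2\rho.
$$
By concavity, $\hat\beta^o-\beta_0=O_p(n^{-1/2})$ and $\nabla l(\hat\beta^o)=O_p(\sqrt n)$. Hence $\nabla L_n(o_n)=O_p(\lambda^{-1/4})$. Also, $\kappa=n\tau^2/\lambda\to\infty$ in probability.

At distance $d$ from $o_n$, the outward radial derivative of $L_n$ is at least
$$
2c_0\kappa\min(d,\rho/\tau)-|\nabla L_n(o_n)|.
$$
For $d\le\rho/\tau$, the Hessian has norm at most $2c_1\kappa$. Everywhere it has norm at most $\kappa(2\max_i|\mathbf z_i|^2+1)$, because $-\nabla^2l$ is a sum of $n_0$ weighted covariance matrices. The exponential moment gives $\max_i|\mathbf z_i|=O_p(\ln n)$, so $\tau\max_i|\mathbf z_i|^2\to0$ in probability.

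Pass to a subsequence along which these convergences hold almost surely. This gives (L1) and (L2). Finally, a member $V'$ that does not contain $V$ does not contain $\beta_0$, which gives (L3). ∎

By the subsequence principle, it suffices to prove our claims about SOSPs for large $n$, for deterministic losses satisfying (L1)–(L3). We assume these conditions through Section 5.3.

Say that the first two derivatives of a map $\varphi$ at a point satisfy **(N)** if, for every $y\ne0$ with $y^TD\varphi=0$ and every symmetric $H$, the matrix
$$
\nabla^2(y^T\varphi)+D\varphi^TH\,D\varphi \tag{8}
$$
is not positive semidefinite. This is the "$2\Rightarrow1$" property of Levin, Kileel, and Boumal (2025), with target $\mathbb R^p$.

**LEMMA 2.** *Let $\xi_n$ be SOSPs of $L_n\circ\varphi+g$. Suppose that, in suitable coordinates at $\xi_n$, the first two derivatives of $g$ are bounded, and the pairs $(D\varphi,D^2\varphi)$ lie in a compact set of pairs satisfying (N). Then $\varphi(\xi_n)-o_n\to0$.*

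*Proof.* Otherwise (L2) applies along a subsequence to $\theta_n=\varphi(\xi_n)$. Divide the first- and second-order conditions by $|\nabla L_n(\theta_n)|$. The terms involving $g$ tend to zero. Along a further subsequence, the normalized gradient of $L_n$ tends to a unit vector $y$, its normalized Hessian tends to some $H$, and the derivatives of $\varphi$ converge. In the limit, $y^TD\varphi=0$ and (8) is positive semidefinite, contradicting (N). ∎

**LEMMA 3.** *Let $\Phi:\mathcal U\to V^\perp$ and $G:\mathcal U\to\mathbb R$ be smooth on an open subset $\mathcal U\ni0$ of a Euclidean space. Assume the following.*

*(a) Near zero, $G(\eta)=|\eta|^2$, and $\Phi$ is a polynomial satisfying $\sum_i\omega_i\eta_i\partial_i\Phi=3\Phi$ for some weights $\omega_i\in\{1,2\}$.*

*(b) At each $\eta\ne0$ with $\Phi(\eta)=0$, $D\Phi$ is onto and $dG$ is nonzero on $\ker D\Phi$.*

*Let $(x_n,\eta_n)\in V\times\mathcal U$ be critical points of $L_n\{x+\Phi(\eta)\}+G(\eta)$, with $\eta_n$ in a compact subset of $\mathcal U$ and $\Phi(\eta_n)\to0$. Then for large $n$, $(x_n,\eta_n)=(o_n,0)$ and the Hessian there is positive definite.*

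*Proof.* Put $y_n=\nabla L_n\{x_n+\Phi(\eta_n)\}$ and $y_n^o=\nabla L_n(o_n)$. Criticality means that
$$
y_n\perp V,\qquad \nabla G+D\Phi^Ty_n=0\ \text{ at }\eta_n. \tag{9}
$$
By (b), the map $(\Phi,G)$ is a submersion near any nonzero zero of $\Phi$, so (9) is impossible there. Hence $\eta_n\to0$.

Multiplying the second equation in (9) by the vector $(\omega_i\eta_{n,i})_i$ gives
$$
2|\eta_n|^2\le-3y_n^T\Phi(\eta_n).
$$
Convexity and $y_n-y_n^o\perp V$ imply $(y_n-y_n^o)^T\Phi(\eta_n)\ge0$. By (a), $\Phi$ has no constant or linear terms. Therefore
$$
2|\eta_n|^2\le3|y_n^o|\,|\Phi(\eta_n)|\le C|y_n^o|\,|\eta_n|^2.
$$
As $y_n^o\to0$, we get $\eta_n=0$ for large $n$. Then $x_n$ is critical for $L_n$ on $V$, so $x_n=o_n$ by (L1). The Hessian is block diagonal, with blocks $\nabla^2L_n(o_n)|_V$ and $2I+O(|y_n^o|)$. ∎

### 5.2. Proof of Theorem 1

Write $g=\sum_jw(\gamma_j)+s^2+t^2$, so that $F_n=\lambda(L_n\circ\varphi+g)$. Since $\varphi-\gamma$ is bounded, (L1) gives compact sublevel sets.

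*Step 1: condition (N).* Put $r_j=(\gamma_j^2+s^2)^{1/2}$ and $B=\operatorname{diag}\{b'(\gamma_j)\}$. Then
$$
D_\gamma\varphi=\operatorname{diag}(d_j)+\varepsilon a(t)BKB,\qquad d_j\ge w(r_j)-\varepsilon p|b''(\gamma_j)|.
$$
Where $b''(\gamma_j)\ne0$ we have $w(r_j)\ge1/4$. Thus $d_j\ge w(r_j)/2$ everywhere, provided that $\varepsilon p\max|b''|\le1/8$.

Suppose that $y\ne0$ and $y^TD\varphi=0$. Skew-symmetry gives $\sum_jd_jy_j^2=0$. Hence $s=0$, and $\gamma_j=0$ whenever $y_j\ne0$.

Let $k$ be the first index with $y_k\ne0$, and let $v=\partial_s+\partial_{\gamma_k}$. The derivative of $y^T\varphi$ along $v$ is
$$
\varepsilon a(t)\Big(\sum_jy_j+\sum_jy_jK_{jk}\Big)=\varepsilon a(t)y_k.
$$
So $t=0$, and then $D\varphi\,v=0$. If $A$ denotes the matrix (8), we have $v^TAv=0$, while the $t$-component of $Av$ is $\varepsilon y_k\ne0$. Thus $A$ is not positive semidefinite.

This proves (N) everywhere. It also shows that $D\varphi$ is onto unless $s=t=0$.

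*Step 2: localization.* Critical points have $|s|,|t|<1$, because $\varphi$ does not depend on either variable once its absolute value reaches one. Clipping all coordinates to $[-1,1]$ leaves the first two derivatives of $\varphi$ unchanged. Lemma 2 therefore gives $\varphi(\xi_n)-o_n\to0$ for any sequence of SOSPs.

Let $J=\{j:\beta_{0j}=0\}$. By (L3), $|\gamma_j|\to\infty$ for $j\notin J$. Near $\xi_n$, the function $F_n/\lambda-\dim V$ has the form in Lemma 3, with
$$
x=\gamma_{J^c},\qquad \eta=(\gamma_J,s,t),\qquad G=\sum_{j\in J}w(\gamma_j)+s^2+t^2.
$$
Here $\Phi$ is (3) with all indices restricted to $J$. The sequence $\eta_n$ is bounded, and $\Phi(\eta_n)\to0$.

*Step 3: the hypotheses of Lemma 3.* When $|s|<1/4$ and $\max_{j\in J}|\gamma_j|<1/4$,
$$
\Phi_j=\gamma_j(\gamma_j^2+s^2)+\varepsilon a(t)\Big(s+\sum_{k\in J}K_{jk}\gamma_k\Big). \tag{10}
$$
Hence (a) holds, with weight one for $\gamma_J$ and $s$ and weight two for $t$.

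For (b), suppose that $\Phi(\eta)=0$ and $\eta\ne0$. Then $(s,t)\ne0$, so $D\Phi$ is onto by Step 1. Also $|\gamma_j|w(\gamma_j)\le\varepsilon p\max|b'|$ for $j\in J$. Thus $\gamma_J$ tends to zero with $\varepsilon$, uniformly over these points, and we may assume that $\max_{j\in J}|\gamma_j|<1/4$.

If $|s|<1/4$, take $v=(a'(t)\gamma_J,\,a'(t)s,\,2a(t))$. By (10),
$$
D\Phi\,v=3a'(t)\Phi=0,\qquad dG(v)=2a'(t)(|\gamma_J|^2+s^2)+4ta(t)>0.
$$

If $|s|\ge1/4$, then $d_j\ge1/32$, so the inverse of $D_\gamma\Phi$ has norm at most $32$. Since $\partial_s\Phi$ is bounded, there is a kernel vector $v=(\dot\gamma,1,0)$ with $|\dot\gamma|$ bounded by a constant depending only on $p$, $w$ and $b$. For sufficiently small $\varepsilon$, $dG(v)=2\gamma_J^T\dot\gamma+2s\ne0$.

Lemma 3 now shows that for large $n$ the only possible SOSP is $(\gamma,s,t)=(o_n,0,0)$, with a positive definite Hessian. An SOSP exists because the minimum is attained. Finally, $g=\dim V$ at this point, which gives (5). ∎

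### 5.3. Proof of Theorem 2

We construct the criterion on a manifold of dimension $p+1$ and then transfer it to Euclidean space.

*Step 1: the manifold.* List the models as $V_1,\dots,V_N$. Put $t_r=5r$, and call $\{|t-t_r|<2\}$ *window $r$*. Let $\mathcal O$ be the set of indices whose models have odd codimension.

For $r\in\mathcal O$, choose a unit vector $e_r\perp V_r$. For other $r$, put $e_r=0$. The space $E_r=(V_r+\mathbb Re_r)^\perp$ has even dimension, and we identify it isometrically with a complex Euclidean space.

Choose a smooth path $O(t)\in SO(p)$ whose first column equals $e_r$ throughout window $r$, for each $r\in\mathcal O$. This is possible for $p\ge2$ because $SO(p)$ is connected and transitive on unit vectors. For $p=1$, take $O=1$ and $e_r=1$ for $r\in\mathcal O$. Define
$$
\Sigma=\Big\{(\zeta,\zeta')\in\mathbb C^2:\ \zeta'^2=\prod_{r\in\mathcal O}(\zeta-t_r)\Big\},\qquad \mathcal M=\Sigma\times\mathbb R^{p-1},
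$$
with $\Sigma=\mathbb C$ if $\mathcal O$ is empty. The roots are simple, so $\Sigma$ is a smooth surface. Writing $x'$ for the second factor, put
$$
t=\operatorname{Re}\zeta,\qquad x=O(t)\binom{\operatorname{Im}\zeta}{x'}.
$$
The map $(x,t):\mathcal M\to\mathbb R^{p+1}$ is proper. It is a local diffeomorphism except at the branch points, where $\zeta=t_r$ for some $r\in\mathcal O$.

In window $r$, let $x_V$ and $x_E$ be the projections of $x$ on $V_r$ and $E_r$. If $r\in\mathcal O$, divide $\zeta'$ by a holomorphic square root of the product of the other factors. This gives a coordinate $\alpha+i\sigma$ with $(\alpha+i\sigma)^2=\zeta-t_r$. Thus
$$
x=x_V+x_E+2\alpha\sigma e_r,\qquad t-t_r=\alpha^2-\sigma^2.
$$
If $r\notin\mathcal O$, put $\alpha=t-t_r$ and $\sigma\equiv0$ on each sheet. In both cases we have *window coordinates* $(x_V,\eta)$, where $\eta=(x_E,\alpha,\sigma)$ and $\sigma$ is omitted for $r\notin\mathcal O$.

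*Step 2: the reparameterization.* On the closed right half-plane define
$$
c(\varrho e^{i\vartheta})=\nu(\varrho)\exp\{i\vartheta\nu_0(\varrho)\},\qquad |\vartheta|\le\pi/2.
$$
Here $\nu$ and $\nu_0$ are smooth, and $\nu$ is nondecreasing. We require $(\nu,\nu_0)=(\varrho,1)$ for $\varrho\le1/8$, and $(\nu,\nu_0)=(1,0)$ for $\varrho\ge1/4$. So $c(u)=u$ near zero, and $c(u)=1$ for $|u|\ge1/4$. In window $r$, set
$$
\varphi=x_V+c(u)x_E+2\alpha\sigma e_r,\qquad u=|x_E|^2+\sigma^2+i\alpha. \tag{11}
$$
Outside the windows, set $\varphi=x$. Then $\varphi$ is smooth and $|\varphi-x|\le1$. It has the following four properties.

(F1) *Where $u\ne0$, the derivative of $x_E\mapsto c(u)x_E$ is invertible.*

At $x_E=0$, the derivative is multiplication by $c(u)\ne0$. Elsewhere, the norm $\nu(|u|)|x_E|$ of the image is a function of $|x_E|$ with positive derivative. A kernel vector $v$ is therefore orthogonal to $x_E$ in the real inner product. Then $du(v)=0$, so $c(u)v=0$ and $v=0$.

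(F2) *From any point of a window, a smooth curve in $(\alpha,\sigma)$ lifts locally to a curve along which $x_V$ and $c(u)x_E$ are constant.*

If $x_E=0$, keep it zero. Otherwise use (F1) and the implicit function theorem.

(F3) *From any point, and for either sign, there is a smooth curve, with parameter $q$, along which $\varphi$ is constant and $t=t(0)\pm q$ or $t=t(0)\pm q^2$.*

Outside the windows this is immediate. In a window and away from its branch points, vary $t$ with $e_r^Tx$ fixed and apply (F2). At a branch point, apply (F2) to $(\alpha,\sigma)=(q,0)$ and to $(0,q)$.

(F4) *Condition (N) holds everywhere.*

Outside the windows, $\varphi$ is a submersion. In window $r$, suppose that $y\ne0$ and $y^TD\varphi=0$. Then $y\perp V_r$.

If the projection $y_E$ of $y$ on $E_r$ is nonzero, (F1) forces $u=0$, that is, $\eta=0$. All $\eta$-directions then lie in $\ker D\varphi$. The quadratic part of $y^T\varphi$ is
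$$
\alpha\{\langle y_E,ix_E\rangle+2(y^Te_r)\sigma\},
$$
with the real inner product, and this form is indefinite.

If $y_E=0$, then $y^T\varphi$ is a nonzero multiple of $\alpha\sigma$, so $\alpha=\sigma=0$. By (F2), every direction in $(\alpha,\sigma)$ extends to a vector of $\ker D\varphi$. In both cases (8) is negative on some kernel vector.

*Step 3: the penalty.* Put $d_r(t)=|t-t_r|$ for $r\in\mathcal O$, and $d_r(t)=(t-t_r)^2$ otherwise. Let $\chi$ be a smooth $[0,1]$-valued function with compact support in $(-1,1)$, equal to one on $[-1/2,1/2]$. Then
$$
G_r=\chi(t-t_r)|\eta|^2+\{1-\chi(t-t_r)\}d_r(t)
$$
is smooth on $\mathcal M$, where $\eta$ refers to window $r$. Define
$$
A_r=\{\theta:\operatorname{dist}(\theta,V_r)\le1,\ \operatorname{dist}(\theta,V')\ge4\text{ for all }V'\in\mathcal V\text{ with }V'\not\supseteq V_r\}.
$$
Of two distinct subspaces, at least one does not contain the other. Hence these sets are at mutual distance at least three. Mollification gives smooth functions $\pi_r:\mathbb R^p\to[0,1]$ with bounded derivatives, equal to one near $A_r$ and supported within distance one of $A_r$. Their supports are disjoint. Set
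$$
g=\sum_r\pi_r(\varphi)(\dim V_r+G_r)+\Big\{1-\sum_r\pi_r(\varphi)\Big\}t^2.
$$
For $|t|\ge\bar t=5N+5$, we have $\varphi=x$, and $\partial_tg$ has the sign of $t$. Also $g\ge0$, and $g\to\infty$ uniformly as $|t|\to\infty$.

*Step 4: the SOSPs on $\mathcal M$.* Let $\xi_n$ be SOSPs of $L_n\circ\varphi+g$. They satisfy $|t|<\bar t$. Use window coordinates at points of a window with $\alpha^2+\sigma^2\le1/2$, and use $(x,t)$ at all other points.

At points of the second kind, $\varphi$ is locally a coordinate projection. At points of the first kind, its derivatives do not depend on $x_V$, nor on $x_E$ once $|x_E|\ge1$. So the pairs $(D\varphi,D^2\varphi)$ form a compact set, and they satisfy (N).

In these coordinates, the first two derivatives of $g$ are bounded on $\{|t|\le\bar t\}$. To see this, note that $\operatorname{dist}(x,V_r)$ is bounded on the support of $\pi_r(\varphi)$, and that $|\zeta-t_r|>1/2$ for $r\in\mathcal O$ at points of the second kind. Lemma 2 therefore gives $\varphi(\xi_n)-o_n\to0$.

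Let $V=V_r$. By (L3), $\varphi(\xi_n)\in A_r$ for large $n$, so $g=\dim V+G_r$ near $\xi_n$. If $|t-t_r|\ge1$, then $G_r=d_r(t)$ nearby and $d_r'(t)\ne0$. By (F3), the criterion would decrease to first or second order along a curve, which is impossible at an SOSP. Hence $|t-t_r|<1$.

Apply Lemma 3 in window $r$, with
$$
\Phi(\eta)=c(u)x_E+2\alpha\sigma e_r,\qquad G=G_r.
$$
We have $\Phi(\eta_n)\to0$. Together with $|\varphi-x|\le1$ and $|t-t_r|<1$, this keeps $\eta_n$ in a compact subset of the window.

Near zero, $\Phi=(|x_E|^2+\sigma^2+i\alpha)x_E+2\alpha\sigma e_r$. Thus (a) holds, with weight two for $\alpha$ and weight one for the other variables.

The zeros of $\Phi$ are the points with $x_E=0$ and $\alpha\sigma=0$. At a nonzero such point, $u\ne0$ and $(\alpha,\sigma)\ne0$, so $D\Phi$ is onto by (F1). The zero set is locally a curve parameterized by $t\ne t_r$, and $G_r=d_r(t)$ along it. This proves (b).

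Consequently, for large $n$, every SOSP on $\mathcal M$ has $\varphi=o_n$, $g=\dim V$, and a positive definite Hessian.

*Step 5: restriction to a compact domain.* Choose a smooth convex $\Omega$ that vanishes on $(-\infty,0]$, with $\Omega''\le1$ and $\Omega'\to\infty$. Then $U_n(\beta)=\Omega(|\beta|-n)$ meets the requirements of Section 5.1. Put
$$
R=\lambda g+U_n(\tau\varphi).
$$
This function is proper on $\mathcal M$, and $-2l(\tau\varphi)+R=\lambda(L_n\circ\varphi+g)$.

Fix $n$ and $n_0\ge2$. Outside a compact set, each point has a tangent vector $v$ such that
$$
dR(v)>n^2\tau|D\varphi\,v|. \tag{12}
$$
For $|t|\ge\bar t$, take $v=\operatorname{sgn}(t)\partial_t$. For $|t|<\bar t$ and large $|x|$, use the coordinates of Step 4. At points of the second kind, move $x$ radially at unit speed. At points of the first kind, move $x_V+x_E$ radially at unit speed, or $x_V$ alone if $|x_E|<1$. Then $D\varphi\,v$ is a unit vector whose angle with $\varphi$ tends to zero as $|x|\to\infty$, while $dg(v)$ stays bounded. Since $\Omega'\to\infty$, (12) follows.

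Choose $R_0>\min R$ so that (12) holds on $\{R\ge R_0\}$. Then $\mathcal D=\{R\le R_0+3\}$ is a compact manifold with boundary. On $\mathcal D$ define
$$
\varphi_n=\tau\psi(R)\varphi,\qquad R_n=\Lambda(R).
$$
Here $\psi$ is smooth, equals one up to $R_0+1$, and vanishes from $R_0+2$ onward. The smooth function $\Lambda$ is the identity up to $R_0$ and satisfies $\Lambda'\ge1$.

On the compact set $\{R_0+1\le R\le R_0+3\}$ we have $dR\ne0$. We can therefore make $\Lambda'$ so large there that $|dR_n|>n^2\|D\varphi_n\|$ in a fixed Riemannian metric. All these choices depend only on $n$ and $n_0$.

With probability tending to one, $2\sup_\beta|\nabla l(\beta)|\le4n\max_i|\mathbf z_i|\le n^2$. On this event, (12) and the choice of $\Lambda$ exclude critical points of $-2l(\varphi_n)+R_n$ in $\mathcal D\cap\{R\ge R_0\}$. On $\{R<R_0\}$, the criterion is the one analyzed in Step 4.

*Step 6: transfer to $\mathbb R^{p+1}$.* If $p=1$, then $\mathcal M$ is diffeomorphic to $\mathbb R^2$. In general, $\Sigma$ is a compact orientable surface with finitely many points removed. It embeds in $\mathbb R^3$ with trivial normal bundle, so $\Sigma\times\mathbb R$ is diffeomorphic to an open subset of $\mathbb R^3$. For every $p$, we may therefore regard $\mathcal M$ as an open subset of $\mathbb R^{p+1}$.

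We use the following result (Milnor, 1965, Theorems 2.5 and 8.1). Let $X$ be a compact smooth manifold whose boundary is the disjoint union of closed manifolds $Y_0$ and $Y_1$, and suppose that $H_0(X,Y_0)=0$. Then there is a Morse function $f:X\to[0,1]$ with $f^{-1}(0)=Y_0$ and $f^{-1}(1)=Y_1$, whose critical points are all interior and of index at least one.

Take a closed ball $\mathcal B$ whose interior contains $\mathcal D$. Apply the result to $X=\mathcal B\setminus\operatorname{int}\mathcal D$, with $Y_0=\partial\mathcal D$ and $Y_1=\partial\mathcal B$. Its hypothesis holds because $\mathcal B$ is connected, so every component of $X$ meets $\partial\mathcal D$.

On a thin outer collar of $\mathcal D$, both $\Lambda(R)$ and $f$ have positive outward derivative. For a large constant $C$, the function
$$
\tilde f=\Lambda(R_0+3)+Cf/(1-f)
$$
is at least $\Lambda(R)$ on that collar. Interpolate from $\Lambda(R)$ to $\tilde f$ across the collar, using a cutoff that is nondecreasing outward. The outward derivative remains positive.

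This extends $R_n$ smoothly to $\operatorname{int}\mathcal B$. The extension tends to infinity at $\partial\mathcal B$, and each of its critical points outside $\mathcal D$ has a negative Hessian eigenvalue. Extend $\varphi_n$ by zero, and identify $\operatorname{int}\mathcal B$ with $\mathbb R^{p+1}$ by a diffeomorphism.

The resulting criterion has compact sublevel sets, because $\varphi_n$ is bounded and $R_n$ is proper. With probability tending to one, all its SOSPs lie in $\{R<R_0\}$, where Step 4 applies. Their value is (5), since $U_n(\hat\beta^o)=0$ with probability tending to one. ∎

### 5.4. Proofs of Theorem 3 and Corollary 1

Generate the three samples together as in (6). They share $(T_i,\delta_i,\mathbf z_{i,-p})$ and $n_0$, so they use the same $\varphi_n$ and $R_n$. In this subsection, write $f$ for the last component of $\varphi_n$.

The last score component is
$$
\partial_pl(\beta)=\sum_iz_{ip}M_i(\beta),\qquad M_i(\beta)=\delta_i-e^{\beta^T\mathbf z_i}\hat H_0(T_i;\beta), \tag{13}
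$$
where $\hat H_0$ is the Breslow estimator. When $\beta_p=0$, the vector $M(\beta)$ and the first $p-1$ score components do not depend on the last covariate. With probability tending to one, there is both a failure and a subject censored at time one. On this event $M(\beta)\ne0$ for every $\beta$, because the censored subject has a negative residual.

*Step 1: under $P_0$, almost surely on this event, every SOSP with $f=0$ has $\nabla f=0$.*

Condition on the shared data, and regard $\mathbf Z=(Z_1,\dots,Z_n)$ as a variable in $\mathbb R^n$. Define
$$
\Psi(\xi,\mathbf Z)=\big(f(\xi),\nabla_\xi F_n(\xi;\mathbf Z)\big).
$$
Let $X_r$ be the set of zeros of $\Psi$ at which $D\Psi$ has rank $r$. Near a point of $X_r$, some $r$ components of $\Psi$ have independent differentials. Their common zero set is a smooth manifold that contains $X_r$ locally. At points of $X_r$, its tangent space equals $\ker D\Psi$. Countably many such neighborhoods cover each $X_r$.

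Apply Sard's theorem to the projections of these manifolds on $\mathbb R^n$. For almost every $\mathbf Z$, the projection $\ker D\Psi\to\mathbb R^n$ is onto at every zero $(\xi,\mathbf Z)$ of $\Psi$. In particular, $\ker D\Psi$ contains a vector $(v,M)$, where $M=M\{\varphi_n(\xi)\}$. By (13), this says that
$$
\nabla f^Tv=0,\qquad \nabla^2F_n\,v=2|M|^2\nabla f.
$$
Thus $v^T\nabla^2F_n\,v=0$. At an SOSP the Hessian is positive semidefinite, so $\nabla^2F_n\,v=0$. Hence $\nabla f=0$.

*Step 2: the dimension count.* The set
$$
\{\xi:\nabla f(\xi)=0,\ \operatorname{rank}\nabla^2f(\xi)\ge2\}
$$
is empty if $m\le1$. Otherwise it is covered by countably many submanifolds of dimension $m-2\le p-2$. Its image under the first $p-1$ components of $\varphi_n$ is therefore null. Let $N_n$ be the union of these images over the possible values of $n_0$.

By (i), (ii) and Step 1, with probability tending to one the $P_0$ sample has an SOSP $\xi$ such that
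$$
\varphi_n(\xi)=\tilde\beta,\qquad f(\xi)=0,\qquad\nabla f(\xi)=0,\qquad\operatorname{rank}\nabla^2f(\xi)\le1.
$$
In particular, $Q=\nabla^2f(\xi)$ is positive or negative semidefinite.

*Step 3: changing the last covariate.* Since $f$ and $\nabla f$ vanish at $\xi$, this point is critical for all three samples. Its three Hessians are
$$
A-2S_0Q,\qquad A-2S_+Q,\qquad A-2S_-Q, \tag{14}
$$
where $A$ is a common matrix and $S_0,S_+,S_-$ are the three values of $\partial_pl(\tilde\beta)$.

Under $P_0$, the estimator $\tilde\beta$ is consistent, so $\hat H_0(t;\tilde\beta)$ converges to $\ln(1+t)$ uniformly on $[0,1]$ in probability. Since $\mathbf z_{-p}$ is bounded and $\tilde\beta_p=0$ with probability tending to one,
$$
\max_i\big|M_i(\tilde\beta)-\{\delta_i-k_i\ln(1+T_i)\}\big|=o_p(1).
$$
The law of large numbers now gives $S_0/n\to0$ and $S_\pm/n\to\pm\mu$ in probability, where
$$
\mu=E[\{\delta-k\ln(1+T)\}\ln\Gamma]
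=\int_0^1E\Big[I(T'\ge t)\Big(\Gamma-\frac{k}{1+t}\Big)\ln\Gamma\Big]dt.
$$
Given $\mathbf z_{-p}$ and $T'\ge t$, the variable $\Gamma$ is gamma with shape $k$ and rate $1+t$. Its mean is $k/(1+t)$, and its covariance with $\ln\Gamma$ is $1/(1+t)$. Hence
$$
\mu=\int_0^1E(1+t)^{-k-1}\,dt>0.
$$

Therefore $S_-<S_0<S_+$ with probability tending to one. Because $Q$ is semidefinite, one of the last two matrices in (14) dominates the first. So $\xi$ is an SOSP for at least one of the two alternative samples, and positive definiteness is preserved if it held under $P_0$. Since $f(\xi)=0$, a union bound gives (7). ∎

*Proof of Corollary 1.* Theorem 2 gives the upper bound. Suppose that a criterion with $m\le p$ has the full oracle property under every regular law. After a linear change of covariates, the hyperplane in $\mathcal V$ is $\{\beta_p=0\}$. Choose $\beta^*$, nonzero if $p>1$, so that this hyperplane is the true model under $P_0$. The minimum of the criterion is attained with probability tending to one, so $\tilde\beta=\hat\beta^o$ satisfies (i).

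To verify (ii) for $p>1$, condition on all $(T_i,\delta_i)$. The matrix of the first $p-1$ covariates then has a Lebesgue density. Consider the open set of matrices for which the restricted maximizer exists, is nonzero and has nonsingular information. This set has probability tending to one, and $\hat\beta^o_{-p}$ is a smooth function on it.

Replacing every $\mathbf z_{i,-p}$ by $A\mathbf z_{i,-p}$, with $A$ invertible, replaces $\hat\beta^o_{-p}$ by $A^{-T}\hat\beta^o_{-p}$. The function is therefore a submersion, so preimages of null sets are null. This proves (ii).

Theorem 3 now gives (7). Under $P_\pm$, however, $\hat\beta_p^o\to\pm1$ in probability, so the full oracle property forces $P_\pm(B_n)\to0$. This is a contradiction. ∎
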